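# POOLING AND CENTERING: A SHORT PROOF OF HIERARCHY IDENTIFICATION IN DUAL NON-IID TIME SERIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a dual non-IID time series, each sequence belongs to one hidden environment and switches among hidden recurrent states. Anonymous (2026) proved that additive transition signatures make this hierarchy identifiable from unlabeled sequences, including both cardinalities and a common indexing of the states. We give a short proof that reconstructs the signature process directly. A pooling identity expresses the current signature as an observable function of the mixture component. The centroid of a sequence's signatures then names its environment, and the centered signatures name its states. No matching of paths or alignment of sequence-specific labels is required. The proof yields the entire theorem without its path-injectivity, full-rank, and minimal-order hypotheses. Two counterexamples show that the remaining independence and separation hypotheses cannot also be deleted.

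## 1 INTRODUCTION

A collection of time series can vary both between sequences and within them. In the dual non-IID model of Anonymous (2026), henceforth *the source*, an environment $E_n$ is constant along sequence $n$ while a state $R_t$ switches. Each state-conditional transition kernel has a signature of the form $b_{E_n}+w_r$. The source's main result, its Theorem 1, recovers both latent levels from the observed laws.

The original proof, the only one we know, passes through seven lemmas. It matches the state paths of two models, equates their orders by minimality, and builds a state permutation for each sequence. It then recovers the transitions, proves that finite sets have no translation symmetry, and aligns the sequence-specific labels against a reference environment.

Our observation is that signatures can serve as the labels throughout. The *signature process*

$$D_t=b_{E_n}+w_{R_t}$$

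has no permutation ambiguity, and one conditional-expectation identity recovers its joint law with the data. After normalizing $\sum_r w_r=0$, the centroid of its possible values is $b_{E_n}$, and subtracting the centroid leaves $w_{R_t}$. Every object in the theorem can now be read off.

Identifying a process of state parameters in place of state labels is an idea used by Leroux (1992). Uniqueness of the mixing law is the elementary direction of the criterion of Yakowitz & Spragins (1968). Comparing kernels on overlapping histories comes from the source, and centering is the usual normalization of an additive model. Appendix B gives further context. Our contributions are:

- We replace the seven-lemma argument with one proposition and a centering step, using only basic properties of conditional laws.
- We obtain explicit environment and state labels under fewer hypotheses.
- We show that neither linear independence nor kernel separation can be omitted from the resulting theorem.

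## 2 IDENTIFYING THE HIERARCHY FROM THE SIGNATURE PROCESS

### 2.1 Problem Setup

**Dual non-IID model.** Sequence $n\in[N]$ has an environment $E_n\in[K_E]$ and a static context $S_n$. Write $\mathbb P_n$ and $\mathbb E_n$ for probability and expectation given these two variables. Under $\mathbb P_n$, the process $(R_t,X_t)_{t\ge1}$ on $[K_R]\times\mathbb R^{d_x}$ is stationary. The states form a Markov chain with transition matrix $A^{(E_n)}$ and stationary law $\pi^{(E_n)}$. Given a path $R_{1:T}=r_{1:T}$ of positive probability, $X_{1:T}$ has law

$$\nu_{n,r_1}(dx_1)\prod_{t=2}^{T}\mu_{n,r_t}\big(dx_t\mid h_t(x_{1:t-1})\big).\tag{1}$$

The history maps $h_t$ are prescribed, and we put $H_t=h_t(X_{1:t-1})$. The initial laws $\nu_{n,r}$ and kernels $\mu_{n,r}$ depend on $n$ through $(E_n,S_n)$.

**Identification convention.** Fix a window length $W\ge3$ and a class of *admissible* models, whose cardinalities may differ. All hypotheses below are imposed on every model in the class. The data are the laws of $X_{1:W}$ under $\mathbb P_1,\dots,\mathbb P_N$. Two admissible models are *equivalent* if they give the same data. An object is *determined* if it is the same in any two equivalent models.

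### 2.2 Within-Sequence Conditions

For a given sequence, define

$$Q=\mathcal L(X_{1:W}\mid R_{1:W}),\qquad L_t=\mathcal L(H_t,X_t\mid R_{1:W}),\quad 2\le t\le W.\tag{2}$$

These are random measures with finitely many values. We call the values of $Q$ *components*. For a positive-probability path $\boldsymbol r$, let $\eta_{\boldsymbol r,t}$ be the law of $H_t$ given $R_{1:W}=\boldsymbol r$. By Eq. (1),

$$L_t(dh,dx)=\eta_{\boldsymbol r,t}(dh)\,\mu_{n,r_t}(dx\mid h)\qquad\text{on }\{R_{1:W}=\boldsymbol r\}.\tag{3}$$

**Condition A** (Distinguishable switching).

**(A1) Linear independence.** Any finitely many distinct components, taken from any admissible models and sequences, are linearly independent.

**(A2) Kernel separation.** Within a sequence, let $\boldsymbol r,\boldsymbol r'$ be positive-probability paths and let $2\le t,u\le W$. If $r_t\ne r'_u$, then

$$(\eta_{\boldsymbol r,t}\wedge\eta_{\boldsymbol r',u})\big\{h:\mu_{n,r_t}(\cdot\mid h)\ne\mu_{n,r'_u}(\cdot\mid h)\big\}>0,$$

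where $\wedge$ denotes the minimum of two measures.

**(A3) Positive occupancy.** Every $\pi^{(e)}_r$ is positive.

Each of these is a clause of the source's Condition A. Appendix C gives the correspondence.

### 2.3 Hierarchy Recovery by Centering

The kernel $\mu_{n,r}$ is a version of a conditional law, so it is specified only almost everywhere on the histories that accompany state $r$. The kernel and these histories are recorded together in the finite measure

$$M_{n,r}=\sum_{u=2}^{W}\mathbb P_n\big((H_u,X_u)\in\cdot\,,\ R_u=r\big).\tag{4}$$

Its conditional kernel is $\mu_{n,r}$. Equalities involving $\mu_{n,r}$ are meant almost everywhere for the history marginal of $M_{n,r}$. A functional $\Gamma$ of the kernel is *observable* if its value depends only on $M_{n,r}$, and we then write this value as $\Gamma(M_{n,r})$.

**Assumption 1** (Additive signatures). One observable functional $\Gamma$, common to all admissible models, satisfies

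$$\Gamma(M_{n,r})=b_{E_n}+w_r\in\mathbb R^{d_\Delta},\tag{5}$$

where $e\mapsto b_e$ and $r\mapsto w_r$ are injective maps that may depend on the model.

**Signature example.** Take $X_t=b_{E_n}+w_{R_t}+\varepsilon_t$ with independent standard Gaussian noise and $H_t=X_{t-1}$. Let $\Gamma$ return the mean observation in the state. The component densities are a common Gaussian density times multiples of distinct exponentials, which gives (A1). Clause (A2) holds because all history densities are positive and distinct states have different kernels at every history. The states may be drawn independently over time, a case excluded for $K_R\ge2$ by the source's rank condition.

**Theorem 1** (Persistent–recurrent hierarchy identification). *Assume Condition A and Assumption 1, and suppose every environment occurs in some sequence. Consider two equivalent models, and mark the second with tildes. Then $(\widetilde K_E,\widetilde K_R)=(K_E,K_R)$, and there are permutations $\sigma_E$ and $\sigma_R$ such that, for all $n,e,r,r'$,*

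$$\widetilde E_n=\sigma_E(E_n),\qquad \widetilde A^{(\sigma_E(e))}_{\sigma_R(r),\sigma_R(r')}=A^{(e)}_{r,r'},\qquad \widetilde\mu_{n,\sigma_R(r)}=\mu_{n,r}.\tag{6}$$

*Moreover, for every sequence, with $\sigma_R$ applied entrywise,*

$$\big(\widetilde R_{2:W},\widetilde X_{1:W}\big)\overset{d}{=}\big(\sigma_R(R_{2:W}),X_{1:W}\big).\tag{7}$$

The single permutation $\sigma_R$, valid in all sequences, is the shared cross-environment state indexing. Equation (7) also identifies the stationary state laws.

**Proof sketch.** Linear independence determines the law of $Q$. Pooling all one-step laws that share a kernel with $L_t$ produces $M_{n,R_t}$, and applying $\Gamma$ produces $D_t$. Centering splits $D_t$ into $b_{E_n}$ and $w_{R_t}$. Appendix D contains the complete proof.

The source also recovers posterior laws in its appendix. These follow from one window that contains a full history.

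**Corollary 1** (Process and posterior laws). *Suppose also that $H_t$ is a fixed function of $X_{t-p:t-1}$ for $t>p$, and that $W>p$. Then, after relabeling by $\sigma_R$, the two models give every sequence the same law of $(R_t,X_t)_{t\ge1}$. All their state posteriors therefore agree.*

## 3 CONCLUSION

Pooling recovers the signature process, and centering separates its persistent and recurrent parts. This proves the hierarchy theorem with explicit labels and fewer assumptions. The source's subsequent results on continuous coordinates and target subsets require further conditions and are not reproved here. They take the conclusion of Theorem 1 as an input, so the present proof can be substituted without other changes.

# APPENDIX

## A CORE NOTATION

| Symbol | Meaning |
|---|---|
| $Q$ | Law of the observed window given the state path |
| $L_t$ | Law of $(H_t,X_t)$ given the state path |
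| $M_{n,r}$ | Pooled measure of histories and observations in state $r$ |
| $D_t$ | Current signature $b_{E_n}+w_{R_t}$ |
| $\mathcal S_n$ | Set of possible signatures in sequence $n$ |

## B RELATED WORK

**Mixtures and switching models.** Yakowitz & Spragins (1968) characterize identifiable finite mixtures by linear independence. Leroux (1992) uses mixture identifiability to recover the law of the emission-parameter process of a hidden Markov model. Proposition D.1 follows that viewpoint, with an extra pooling step because one path may reveal an autoregressive kernel on only part of its domain. Balsells-Rodas et al. (2024; 2026) and Hulsman et al. (2026) establish identifiability through linear independence for concrete switching families. In the source's theorem, and hence here, linear independence is a hypothesis.

**Sequence-level effects and centering.** Altman (2007) introduces covariates and random effects to describe differences among hidden Markov processes. Du Roy de Chaumaray et al. (2020) prove generic identifiability for mixtures of hidden Markov models with shared emissions. Sum-to-zero constraints are standard in the analysis of variance. Removing a translation by subtracting the centroid is likewise standard in shape analysis (Kendall, 1984).

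**The original proof.** The model, the signature assumption, and the theorem are due to Anonymous (2026). We retain the coefficient comparison of the source's Lemma D.1 and the kernel comparison within its Lemma D.2, and prove both below. The path bijection, the appeal to minimality, and the sequence-specific permutations disappear. Equation (7) makes the separate transition and posterior computations of its Lemma D.3 unnecessary. The centroid formula in Eq. (10) replaces the rigidity, row-comparison, and alignment arguments of its Lemmas D.5–D.7.

## C FORMAL ASSUMPTIONS AND THE ORIGINAL STATEMENT

This appendix checks that Theorem 1 contains the source's theorem.

**Population regime.** The source obtains window laws from long trajectories by ergodicity. It removes any known independent noise by dividing by the noise's nonvanishing characteristic function. Observational equivalence in its sense therefore implies equivalence in ours.

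**Switching conditions.** Equation numbers in the left column refer to the source.

| Hypothesis in the source | Role here |
|---|---|
| Stationarity, Markov states, factorization (28) | Section 2.1 |
| Linear independence (29b) | (A1) |
| Kernel separation (31) | (A2) |
| Positive occupancy in (32a) | (A3) |
| Path injectivity (29a), minimal order (32b) | Used in the original proof, unnecessary here |
| Full rank in (32a) | Unnecessary, and not invoked in the original proof either |
| Path coverage (30) | Automatic from stationarity and (A3) |

The source writes separation using densities $q,q'$ of two history laws $\eta,\eta'$ with respect to $\lambda=(\eta+\eta')/2$. It requires the kernels to differ on a $\lambda$-positive subset of $\{q>0,\ q'>0\}$. Since $\eta\wedge\eta'=\min(q,q')\lambda$, this is exactly (A2).

**Choice of window.** We take $W$ to be one of the source's identifying windows. In its nonparametric formulation these are unbounded, so we choose $W$ larger than the lag $p$. By stationarity, longer windows then give the same null sets in Eq. (4), and Corollary 1 applies. In its finite-dimensional formulation, the window is assumed long enough to fix the kernel parameters. Equation (7) and stationarity fix the law of $(R_1,X_1)$, and the process law then follows directly from Eq. (1).

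**Observability.** The source recovers each kernel almost everywhere on the histories covered by the window and evaluates $\Gamma$ on the result. All of that information is contained in $M_{n,r}$, so our definition of an observable functional asks for nothing further. In particular, we do not assume that $\Gamma$ can be evaluated from a single component, or that history laws have a common support.

## D PROOFS OF HIERARCHY IDENTIFICATION

**Proof roadmap.** We first recover the joint law of signatures and observations. Centering this law gives the theorem.

### D.1 Pooling within a sequence

**Proposition D.1** (The signature process is determined). *Under (A1), (A2), and Assumption 1, the law of $(D_{2:W},X_{1:W})$ is determined for every sequence.*

*Proof.* The observed window law equals $\sum_q\mathbb P_n(Q=q)\,q$, summed over distinct components. Subtracting the expansions given by two equivalent models and applying (A1) shows that their coefficients agree. Thus the law of $Q$ is determined. Since $X_{1:W}$ has conditional law $Q$ given $Q$, the law of $(Q,X_{1:W})$ is determined as well. It remains to write $D_t$ as a determined function of $Q$.

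For two laws of a pair $(h,x)$, write $\ell\sim\ell'$ if a single kernel is a conditional law of $x$ given $h$ under both. This relation does not refer to any model. Let $\ell$ be the value of $L_t$ on a positive-probability path with $r_t=r$. We claim that, almost surely,

$$L_u\sim\ell\iff R_u=r,\qquad 2\le u\le W.\tag{8}$$

If $R_u=r$, then $\mu_{n,r}$ is a common kernel by Eq. (3). Conversely, by uniqueness of conditional laws, a common kernel equals $\mu_{n,r}$ almost everywhere for the history marginal of $\ell$. It also equals $\mu_{n,R_u}$ almost everywhere for the history marginal of $L_u$. These two state kernels thus agree almost everywhere for the minimum of the marginals, and (A2) forces $R_u=r$.

By Eq. (8) and the tower property, we obtain the pooling identity

$$\Phi_n(\ell):=\sum_{u=2}^{W}\mathbb E_n\big[L_u\mathbf 1\{L_u\sim\ell\}\big]=\sum_{u=2}^{W}\mathbb E_n\big[L_u\mathbf 1\{R_u=r\}\big]=M_{n,r}.\tag{9}$$

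Each $L_u$ is the image of $Q$ under the prescribed map $x_{1:W}\mapsto(h_u(x_{1:u-1}),x_u)$. Hence the function $\Phi_n$ depends only on the law of $Q$ and is determined. By Eqs. (5) and (9), $D_t=\Gamma(\Phi_n(L_t))$, which is a determined function of $Q$. $\square$

### D.2 Centering across sequences

*Proof of Theorem 1.* In each model, subtract the average of the $w_r$ from every $w_r$ and add it to every $b_e$. This preserves Assumption 1 and $D_t$, and makes $\sum_r w_r=0$.

By Proposition D.1, the support $\mathcal S_n$ of $D_2$ is determined. By (A3) and injectivity of $w$, it consists of the $K_R$ distinct points $b_{E_n}+w_r$. Therefore

$$b_{E_n}=\frac1{|\mathcal S_n|}\sum_{d\in\mathcal S_n}d,\qquad w_{R_t}=D_t-b_{E_n}.\tag{10}$$

So $b_{E_n}$ and the law of $(w_{R_2},\dots,w_{R_W},X_{1:W})$ are determined for every $n$.

Every environment and every state occurs, so $b$ and $\widetilde b$ have the same range, as do $w$ and $\widetilde w$. All four maps are injective. Hence the cardinalities agree, and

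$$\sigma_E=\widetilde b^{-1}\circ b,\qquad\sigma_R=\widetilde w^{-1}\circ w$$

are permutations satisfying $\widetilde E_n=\sigma_E(E_n)$ and Eq. (7). In Eq. (7), conditioning $R_3$ on $R_2$ gives equality of the transition matrices. Conditioning $X_t$ on $(H_t,R_t)$ for $2\le t\le W$ gives equality of the kernels. This proves Eq. (6). $\square$

### D.3 Extension beyond the window

*Proof of Corollary 1.* Relabel so that both permutations are identities. By Eq. (7) and stationarity, the models agree on the law of $(R_1,X_1)$. Suppose they agree through time $T-1$. By Eq. (1), each next draws $R_T$ from row $R_{T-1}$ of the common transition matrix, and then draws $X_T$ from its kernel at $(R_T,H_T)$. By stationarity and $W>p$, this pair has the law of $(R_t,H_t)$ with $t=\min(T,W)$. The two kernels therefore agree at it almost surely, by Eq. (6). Induction on $T$ completes the proof. $\square$

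## E BOUNDARIES AND COUNTEREXAMPLES

In both counterexamples, $N=K_E=1$, $W=3$, $H_t=X_{t-1}$, and $\Gamma$ is the mean observation in the state. The admissible class consists of the two models described.

**Counterexample 1** (Without linear independence). One model has a single state emitting independent Bernoulli$(1/2)$ variables. The other draws one of two states independently and uniformly at each time, with emissions Bernoulli$(1/4)$ and Bernoulli$(3/4)$. Both produce independent fair bits. Every hypothesis except (A1) holds, but $K_R$ differs.

**Counterexample 2** (Without kernel separation). Let a stationary chain $(R_t)_{t\in\mathbb Z}$ alternate between $\{0,1\}$ and $\{2,3,4\}$, choosing uniformly within the next set. Model $j\in\{2,3\}$ emits $X_t=1-R_t$ when $R_{t-1}=j$, and $X_t=R_t$ otherwise. Since $R_{t-1}=j$ exactly when $X_{t-1}=j$, Eq. (1) holds. In either model the components are

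$$\delta_{(a,y,a')}\ \text{ with weight }\tfrac1{36},\qquad \big(\tfrac23\delta_c+\tfrac13\delta_{1-c}\big)\otimes\delta_{(a,y)}\ \text{ with weight }\tfrac1{24},$$

where $a,a'\in\{2,3,4\}$ and $c,y\in\{0,1\}$. The models are therefore equivalent. The component supports are disjoint except within the pairs indexed by $c$, and the two measures in each pair are not proportional. Thus (A1) holds. All states occur, and their signatures $1/3,\,2/3,\,2,\,3,\,4$ are distinct.

In model 2, state 0 maps the histories $(2,3,4)$ to the outputs $(1,0,0)$. In model 3, the two states with binary outputs give $(0,1,0)$ and $(1,0,1)$. No relabeling matches the kernels. Only (A2) fails, because point masses at different histories do not overlap.
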